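\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Efficiency and Deficit in Truthful\\ Combinatorial Auctions via a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the deficit that a seller must accept in order to guarantee a given level of efficiency in a combinatorial auction via a social network. Mechanisms may randomize, and they must be strategy-proof and individually rational in expectation. Suppose that valuations are arbitrary monotone functions and that every buyer is within a known distance $d$ of the seller. For $2/d\le\alpha\le1$, the least expected deficit compatible with an $\alpha$ fraction of the optimal surplus is $\Theta(\alpha^2d)$ times that surplus, in the worst case over all numbers of buyers and items. Deterministic mechanisms need at least $\alpha(d-1)$ times that surplus. We then forbid deficits and fix the numbers $n$ of potential buyers and $k$ of items. For single-minded buyers, no mechanism guarantees more than an $O(\min\{n,k\}^{-1/6})$ fraction of the optimal surplus. For subadditive buyers, we give a mechanism that guarantees an $\Omega(1/\log(nk))$ fraction on every network, without a prior or a bound on the values.
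\end{abstract}

\section{Introduction}

Consider a seller who has several different goods and knows only a few of the people who want them. Everybody else can hear of the sale only from a friend. A buyer who passes the news on may lose her goods to the people she invites, and so she has to be compensated. If the best buyers are many steps away, many intermediaries must be compensated for the same sale. The seller therefore faces a quantitative question: how large a deficit does a given level of efficiency require?

\citet{li2017} introduce auctions of this kind. They observe that the network version of the Vickrey--Clarke--Groves (VCG) mechanism is efficient but can run a large deficit. \citet{takanashi2019} raise the quantitative question. For one item and $n$ buyers with values at most $v^*$, their $\alpha$-APG mechanism obtains an $\alpha$ fraction of the optimal surplus with a deficit of at most $\alpha(n-1)v^*$. They do not determine whether this linear trade-off is the best one, and they leave open the design of weakly budget balanced mechanisms for buyers who want several items.

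Later papers give strategy-proof mechanisms for several items. The mechanism of \citet{liu2023} for decreasing marginal utility and the combinatorial mechanisms of \citet{fang2024} run no deficit, but their surplus guarantees are relative to an auction among the seller's own neighbors. \citet{li2024} give another combinatorial framework, and \citet{guo2025} identify implementable allocation rules for single-minded buyers. \citet{zhang2026} use randomization to approximate the optimum of the whole network without a deficit. Their guarantee is for one item or identical items, assumes bounded values, and has an additive error. We know of no earlier work that determines the trade-off between efficiency and deficit in combinatorial auctions.

Our main result determines this trade-off up to a constant factor. We measure the deficit in multiples of the optimal surplus, and we let $d$ be a known bound on the distance from the seller to any informed buyer. For arbitrary monotone valuations and $2/d\le\alpha\le1$, the least deficit $\Gamma(\alpha,d)$ of a randomized, strategy-proof, individually rational and $\alpha$-efficient mechanism, in the worst case over the numbers of buyers and items, satisfies
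\[
\frac{\alpha^2d}{16}\le\Gamma(\alpha,d)\le12\,\alpha^2d .
\]
Thus the trade-off is quadratic. The upper bound comes from a lottery over deterministic strategy-proof mechanisms. The lower bound applies to all mechanisms that are strategy-proof in expectation, already on trees with single-minded buyers whose bundles are public.

We also show that complementarities decide what can be done without a deficit. Let there be $n$ potential buyers and $k$ items, both numbers known to the seller. For single-minded buyers, every strategy-proof, individually rational and weakly budget balanced mechanism has efficiency $O(\min\{n,k\}^{-1/6})$. For subadditive buyers, we construct such a mechanism, strategy-proof in expectation, with efficiency $\Omega(1/\log(nk))$. This class contains the valuations with decreasing marginal utility. None of our results restricts computation.

Our approach differs from the $\alpha$-APG mechanism in how buyers are compensated. A buyer must always receive the utility that she could secure by inviting nobody. With randomization, this debt can be paid in chances of winning as well as in money. Our mechanisms pay most of it in chances. Our impossibility theorems use random trees in which an intermediary who invites nobody looks exactly like a typical efficient winner, so that serving the winners creates a debt to all of the intermediaries.

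We borrow several ideas. \citet{jia2023} assign fixed probabilities to the layers of a network in a single-item auction, and \citet{liu2023} confine competition to layers. Our mechanism for subadditive buyers uses the multiplicative prices of \citet{bartal2003} and \citet{krysta2012} and the proxy valuations of \citet{dobzinski2010}. Its variant for arbitrary valuations scales allocations down as in \citet{lavi2011}. Paying early buyers to give up their claims is familiar from auctions with cancellations \citep{babaioff2009,constantin2009}. The values in our first lower bound are a branching version of the martingale examples for prophet inequalities \citep{hill1992}. The second lower bound conditions a branching process on a spine, as in \citet{lyons1995}.

Section 2 sets up the model. Section 3 determines the trade-off. Section 4 treats mechanisms without a deficit, and Section 5 lists the questions that remain. The main proofs are in the Appendix.

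\section{Model}

A seller $s$ has a set $K$ of $k$ items, and $N=\{1,\dots,n\}$ is the set of potential buyers. We write $[m]=\{1,\dots,m\}$. The type of buyer $i$ is $\theta_i=(v_i,R_i)$. The valuation $v_i:2^K\to\mathbb{R}_{\ge0}$ is monotone with $v_i(\emptyset)=0$, and $R_i\subseteq N\setminus\{i\}$ is her set of neighbors. A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{single-minded} if $v(S)=z\one[S\supseteq T]$ for a nonempty bundle $T$ and a value $z\ge0$. Buyer $i$ may declare any valuation in the class under consideration, together with any set $R_i'\subseteq R_i$ of buyers whom she invites.

A profile $\theta$ consists of the declarations and the seller's neighbor set $R_s$. It defines a directed graph. A buyer is \emph{informed} if she can be reached from $s$ in this graph. The \emph{layer} $L_t$ is the set of buyers at distance $t$ from $s$, and the \emph{depth} is the largest distance of an informed buyer. The \emph{APG order}, after the Aligned Path Graph of \citet{takanashi2019}, lists the informed buyers by distance and breaks ties by index. For a set $S$ of buyers, $W(S)$ is the largest total value of an allocation of disjoint bundles to them. We write $W(\theta)$ for this quantity when $S$ is the set of informed buyers.

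A mechanism maps each profile to a lottery over disjoint bundles $S_i$ and payments $p_i\in\mathbb{R}$. It may depend on $n$ and $k$, and it may leave items unsold. Uninformed buyers receive nothing, pay nothing and do not affect the outcome. The utility of buyer $i$ is $\E[v_i(S_i)-p_i]$.

\begin{defi}
A mechanism is \emph{strategy-proof} if, whatever the others declare, each buyer maximizes her utility by declaring her true valuation and inviting all of her neighbors. It is \emph{individually rational} if this utility is always nonnegative.
\end{defi}

Both requirements are in expectation over the lottery only. We say that they hold \emph{universally} if the mechanism is a fixed lottery over deterministic mechanisms that satisfy them.

\begin{defi}
A mechanism is \emph{$\alpha$-efficient} if $\E[\sum_iv_i(S_i)]\ge\alpha W(\theta)$ at every profile $\theta$.
\end{defi}

The benchmark includes all informed buyers, however far they are from the seller.

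\begin{defi}
For $\gamma\ge0$, a mechanism \emph{has deficit at most $\gamma$} if $\E[\sum_ip_i]\ge-\gamma W(\theta)$ at every profile $\theta$. It is \emph{weakly budget balanced} (WBB) if this holds with $\gamma=0$.
\end{defi}

We add the words \emph{up to depth $d$} when the last two requirements are imposed only on profiles of depth at most $d$. The case $d=n$ covers all profiles. We will use the following fact about invitations.

\begin{lemm}\label{lem:layers}
If a buyer $i\in L_t$ withdraws some invitations, then no distance from $s$ decreases, and $L_1,\dots,L_t$ do not change.
\end{lemm}

\begin{proof}
Deleting edges cannot shorten a path. A path from $s$ that uses an edge leaving $i$ has length at least $t+1$.
\end{proof}

In particular, a buyer can influence neither her own layer nor the list of buyers who precede her in the APG order.

\section{Mechanisms with a deficit}

We begin with two impossibility results. The first is a quantitative form of the argument for Proposition 1 of \citet{takanashi2019}. It shows that their linear trade-off cannot be improved without randomization.

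\begin{prop}\label{prop:det}
Let $k=1$, $n\ge d$ and $0<\alpha\le1$. If a deterministic, strategy-proof and individually rational mechanism is $\alpha$-efficient and has deficit at most $\gamma$ up to depth $d$, then $\gamma\ge\alpha(d-1)$.
\end{prop}

\begin{proof}
See Appendix A.1.
\end{proof}

The second result applies to all randomized mechanisms.

\begin{theo}\label{thm:lower}
Let $d\ge2$, $1/d<\alpha\le1$ and
\[
0\le\gamma<\frac{(\alpha d-1)^2}{4(d-1)} .
\]
There are $n$ and $k$ for which no strategy-proof and individually rational mechanism is $\alpha$-efficient and has deficit at most $\gamma$ up to depth $d$. This holds even if the network is a tree and the buyers are single-minded with publicly known bundles.
\end{theo}

\begin{proof}
See Appendix A.2.
\end{proof}

In the proof, every buyer's bundle contains the bundles of her descendants. A high surplus requires serving leaves in many layers. The values of the leaves are so dispersed that they keep almost all of their surplus. Each inner buyer can pose as a leaf and must be given as much utility as a leaf, although only one buyer on each path can be served.

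We now give a matching mechanism. Fix integers $d,m\ge1$ and put $h=\lceil d/m\rceil$. For $j\in[m]$, the $j$-th \emph{band} is
\[
B_j=L_{(j-1)h+1}\cup\dots\cup L_{jh}.
\]
Let $B_{\le j}=B_1\cup\dots\cup B_j$ and $B_{\le0}=\emptyset$. For $i\in B_j$, let $B_j^{-i}$ be the set of buyers other than $i$ who would be in the $j$-th band if $i$ invited nobody. The \emph{$m$-band mechanism} has three steps.

\begin{enumerate}
\item Set $Y_0=0$. For $j=1,\dots,m$, define the reserve
\[
r_j=Y_{j-1}-W(B_{\le j-1}).
\]
Band $j$ is \emph{open} if $W(B_j)\ge r_j$. Set $Y_j=Y_{j-1}+W(B_j)$ if it is open, and $Y_j=Y_{j-1}$ otherwise.
\item Draw $j\in[m]$ uniformly. If band $j$ is not open, there is no allocation and no payment.
\item If band $j$ is open, choose an optimal allocation $(S_l)_{l\in B_j}$ among its members. Each $i\in B_j$ pays
\[
p_i=\max\{W(B_j^{-i}),r_j\}-\sum_{l\in B_j\setminus\{i\}}v_l(S_l).
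\]
All other buyers receive nothing and pay nothing.
\end{enumerate}

The mechanism saves a factor of order $m$ twice. First, only the intermediaries in a winner's own band are paid for bringing her in, and there are at most $h-1$ of them. Second, the reserves keep the expected surplus between $W(\theta)/m$ and $3W(\theta)/m$. The reserve $r_j$ is the amount by which the earlier open bands have exceeded their target, and a band is skipped when this excess covers it. Without the reserves, every band could produce a surplus close to $W(\theta)$, and the seller would have to reward the intermediaries for all of it.

\begin{theo}\label{thm:band}
For arbitrary monotone valuations, the $m$-band mechanism is universally strategy-proof and universally individually rational. Up to depth $d$, it is $1/m$-efficient and has deficit at most
\[
\frac{3(h-1)}{m}\le\frac{3(d-1)}{m^2}.
\]
\end{theo}

\begin{proof}
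See Appendix A.3.
\end{proof}

With $m=1$ and $d=n$, this is the network VCG mechanism.\footnote{This mechanism is strategy-proof and efficient for all valuations. Hence the bound $\lfloor\sqrt k\rfloor/k$ in Theorem 2 of \citet{takanashi2019}, which is stated without a budget condition, cannot hold in that form. We do not use it.} With $d=n$ and $\alpha=1/m$, the deficit is at most $3\alpha^2(n-1)$ on every network. For $m\ge4$, this improves on the $\alpha$-APG mechanism even for one item.

Let $\Gamma(\alpha,d)$ be the infimum of the numbers $\gamma$ with the following property: for all $n$ and $k$, some strategy-proof and individually rational mechanism for arbitrary monotone valuations is $\alpha$-efficient and has deficit at most $\gamma$ up to depth $d$.

\begin{coro}\label{cor:main}
For $d\ge2$ and $1/d\le\alpha\le1$,
\[
\frac{(\alpha d-1)^2}{4(d-1)}\le\Gamma(\alpha,d)\le12\,\alpha^2(d-1).
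\]
In particular, $\alpha^2d/16\le\Gamma(\alpha,d)\le12\,\alpha^2d$ whenever $\alpha\ge2/d$.
\end{coro}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}, and it is trivial at $\alpha=1/d$. For the upper bound, apply Theorem \ref{thm:band} with $m=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$. If $\alpha\ge2/d$, then $\alpha d-1\ge\alpha d/2$.
\end{proof}

Equivalently, a seller who accepts a deficit of $\gamma\le d-1$ can guarantee efficiency of order $1/d+\sqrt{\gamma/d}$, and no more.

\section{Mechanisms without a deficit}

The trees in Theorem \ref{thm:lower} are exponentially large in their depth. That theorem therefore leaves room for a WBB mechanism whose loss is only logarithmic in the size of the market. In this section we show that this is impossible for single-minded buyers and possible for subadditive buyers.

\begin{theo}\label{thm:poly}
Let $A\ge2$ be an integer and let $\gamma\ge0$. Suppose that $k\ge64A^6$ and $n\ge64(\gamma+2)A^6$. If a strategy-proof and individually rational mechanism for single-minded buyers is $\alpha$-efficient and has deficit at most $\gamma$, then
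\[
\alpha\le\frac{16}{A-1}.
\]
This holds even if the network is a tree. In particular, a WBB mechanism has $\alpha=O(\min\{n,k\}^{-1/6})$.
\end{theo}

\begin{proof}
See Appendix A.4.
\end{proof}

The proof rules out both ways of compensating an intermediary. Chances of winning do not suffice, because many intermediaries want conflicting bundles. Money does not suffice either, because each intermediary is hidden on a long path of buyers who could all make the same claim.

We next define the \emph{buyout mechanism}. It has one version for subadditive valuations and one for arbitrary valuations. Put
\[
\Lambda=13+\lceil5\log_2(nk)\rceil,\qquad
C=\begin{cases}\Lambda&\text{in the subadditive version,}\\
2\Lambda\lceil\sqrt k\,\rceil&\text{in the general version,}\end{cases}
\]
and
\[
\eta=\frac1{2n^2},\qquad\delta=\frac1{4kC},\qquad\kappa=\frac{\eta}{4nC}.
\]
A \emph{ticket} for a bundle $S$ is the following lottery. In the subadditive version, it gives each item of $S$ independently with probability $1/C$. In the general version, it gives all of $S$ with probability $1/C$ and nothing otherwise. Let $\hat v_i(S)$ be the expected value of this ticket to buyer $i$, and let $V_i=v_i(K)$.

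\begin{enumerate}
\item \emph{Tickets.} All item prices start at zero. Go through the informed buyers in the APG order. Let $\pi_i(S)$ be the sum of the prices of the items in $S$ when it is the turn of buyer $i$. Choose a bundle $T_i$ that maximizes $\hat v_i(S)-\pi_i(S)$, breaking ties in a fixed order. Double the prices of the items in $T_i$. Then raise every price that is below $\delta V_i$ to $\delta V_i$.

\item \emph{Buyouts.} For each informed buyer $i$, let
\[
g_i=\tfrac12\bigl(\hat v_i(T_i)-\pi_i(T_i)\bigr)+\eta V_i .
\]
Let $c_i$ be $\kappa$ times the second largest $V_j$ among the informed buyers $j\ne i$, or zero if there are fewer than two of them. If $g_i\le c_i$, then $i$ is \emph{bought out} and receives the amount $c_i$. Otherwise she \emph{stays} and pays $\pi_i(T_i)/2$.

\item \emph{Allocation.} With probability $1/2$, honor the ticket for $T_i$ of every buyer $i$ who stays. With the remaining probability, draw $(i,j)\in N\times N$ uniformly. If $i=j$ and $i$ stays, she receives $K$ for free. If $i\ne j$, both are informed and $V_i\ge V_j$, then $i$ receives $K$ and pays $V_j$, whether or not she stays. For any other pair, nothing is allocated.
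\end{enumerate}

Step 1 never looks ahead, so no buyer can affect her own prices. It may, however, issue far too many tickets for one item, because the scale of the values is unknown. Step 2 removes the buyers whose values have turned out to be negligible. A buyout is an offer for the whole ticket, so it does not change which bundle a buyer prefers, and it can only grow when she invites more people. The free draws in Step 3 keep valuable buyers from being bought out, and the paid draws finance the buyouts. We will prove that the remaining tickets can always be honored together.

\begin{theo}\label{thm:buyout}
On every network, the buyout mechanism is feasible, strategy-proof, individually rational and WBB, and it is $1/(4C)$-efficient. Hence, for $nk\ge2$, its efficiency is $\Omega(1/\log(nk))$ for subadditive valuations and $\Omega(1/(\sqrt k\log(nk)))$ for arbitrary monotone valuations.
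\end{theo}

\begin{proof}
See Appendix A.5.
\end{proof}

When $n$ and $k$ are polynomially related, Theorems \ref{thm:poly} and \ref{thm:buyout} show that budget balance costs a polynomial factor with complementarities and at most a logarithmic factor without them.

\section{Concluding Remarks}

We have shown that, for arbitrary monotone valuations and $\alpha\ge2/d$, the worst-case deficit needed for efficiency $\alpha$ up to depth $d$ is of order $\alpha^2d$. A lottery over VCG auctions with reserves attains this order. Without a deficit, subadditive buyers allow a logarithmic approximation, whereas single-minded buyers force a polynomial loss.

Three questions remain. The constants in Corollary \ref{cor:main} do not match. For arbitrary valuations and $n$ polynomially related to $k$, Theorems \ref{thm:poly} and \ref{thm:buyout} show that the loss from budget balance is polynomial, but they do not identify its exponent. Finally, we do not know whether deterministic mechanisms can attain the linear trade-off of Proposition \ref{prop:det} for arbitrary valuations.

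\appendix
\section{Appendix}

\subsection{The proof of Proposition \ref{prop:det}}

Take the path $s\to1\to\dots\to d$. Let buyer $d$ have value $1$ and all other buyers have value $0$. If buyer $d$ declares any $z>0$, she wins by $\alpha$-efficiency and pays at most $z$ by individual rationality. By strategy-proofness, her truthful payment is at most $0$.

Now give one buyer $i<d$ a value $z\in(0,\alpha)$. By $\alpha$-efficiency, she does not win. She could instead invite nobody and declare an arbitrarily small $z'>0$. She would then win and pay at most $z'$. Hence she must be paid at least $z$ when she is truthful. In the original profile she can declare $z$, so she is paid at least $z$ there as well. This holds for every $z<\alpha$ and every $i<d$. The revenue at the original profile is therefore at most $-\alpha(d-1)$, and its optimal surplus is $1$.

\subsection{The proof of Theorem \ref{thm:lower}}

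We use the optimality of posted prices for a single buyer \citep{myerson1981}. If a buyer's value for winning is a random variable $Z\ge0$, then her expected payment in any strategy-proof and individually rational mechanism is at most $\sup_{r\ge0}r\Pr[Z\ge r]$.

\paragraph{Parameters.}
Put
\[
y=\frac{2(d-1)}{d(\alpha d-1)},\qquad q=\frac1{1+y}.
\]
We have
\[
\frac{1+y}{1+yd}=\frac1d+\frac{d-1}{d(1+yd)}<\frac1d+\frac{d-1}{yd^2}=\frac1d+\frac{\alpha d-1}{2d},
\]
and the assumption on $\gamma$ gives $\gamma y<(\alpha d-1)/(2d)$. Hence
\begin{equation}\label{eq:gap}
\frac{1+y}{1+yd}+\gamma y<\alpha .
\end{equation}
Let $H$ and $M$ be large integers, to be chosen in this order. Let $X$ equal $2^j/H$ with probability $2^{-j}$ for $j\in[H]$, and $0$ otherwise. With $\varepsilon=2/H$,
\[
\E X=1,\qquad\sup_{r\ge0}r\Pr[X\ge r]\le\varepsilon .
\]

\paragraph{The random profile.}
The buyers are the words over $[M]$ of lengths $1,\dots,d$. The items are the words of length $d$. Buyer $u$ wants the bundle $K_u$ of all items that have $u$ as a prefix. Two of these bundles intersect exactly when one buyer is a prefix of the other.

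The seller's neighbors are the words of length one. Each buyer of length less than $d$ is independently a \emph{relay} with probability $q$ and a \emph{terminal} otherwise. The neighbors of a relay $u$ are the words $uj$ with $j\in[M]$. Terminals and buyers of length $d$ have no neighbors. Let the $X_u$ be independent copies of $X$, also independent of these roles. The value of $u$ is $z_u=\sigma_uX_u$, where
\[
\sigma_u=\frac1M\quad\text{if }|u|=1,\qquad\sigma_{uj}=\frac{z_u}{qM}.
\]
A word of length $t$ is informed with probability $q^{t-1}$, independently of the values. Therefore, for every $t\in[d]$,
\begin{equation}\label{eq:layer}
\E\sum_{u\in L_t}z_u=\E\sum_{u\in L_t}\sigma_u=1 .
\end{equation}
The informed terminals and the buyers in $L_d$ want disjoint bundles. Thus
\begin{equation}\label{eq:opt}
\overline W:=\E\,W(\theta)\ge(1-q)(d-1)+1=\frac{1+yd}{1+y}\ge1 .
\end{equation}

Suppose that a mechanism with the stated properties exists. Let $a$, $b$ and $c$ be the expected total values that it allocates to terminals, to relays and to $L_d$, respectively. Let $U_a$, $U_b$ and $U_c$ be the expected total utilities of these three groups.

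\paragraph{Buyers without neighbors keep their surplus.}
Fix a buyer $u$ and all random choices other than $X_u$. Suppose that $u$ is informed and is not a relay. Her descendants are uninformed, so the types of the other informed buyers do not depend on $X_u$. She therefore faces a fixed single-buyer mechanism, and her expected payment is at most $\varepsilon\sigma_u$. By \eqref{eq:layer},
\begin{equation}\label{eq:keep}
U_a\ge a-\varepsilon(1-q)(d-1),\qquad U_c\ge c-\varepsilon .
\end{equation}

\paragraph{Relays can pose as terminals.}
Fix a buyer $u$ of length less than $d$ and all random choices other than her role. Neither her value nor whether she is informed depends on this role. As a relay, she can invite nobody, which produces exactly the profile in which she is a terminal. Her utility as a relay is thus at least her utility as a terminal. Summing over $u$ gives
\begin{equation}\label{eq:pose}
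U_b\ge\frac q{1-q}\,U_a=\frac{U_a}{y}.
\end{equation}

\paragraph{Relays produce little surplus.}
Give weight $z_u/q$ to each informed relay, weight $z_u$ to each buyer in $L_d$, and weight zero to everybody else. Define
\[
\phi_u=\begin{cases}
X_u&\text{if }|u|=d,\\[2pt]
\displaystyle\one[u\text{ is a relay}]\,\frac{X_u}{q}\,\max\Bigl\{1,\frac1M\sum_{j\in[M]}\phi_{uj}\Bigr\}&\text{if }|u|<d .
\end{cases}
\]
For an informed buyer $u$, the largest weight of a set of buyers with disjoint bundles in her subtree is $\sigma_u\phi_u$. This follows by induction from the last layer, since for a relay this weight is $\max\{z_u/q,\sum_j\sigma_{uj}\phi_{uj}\}$.

All $\phi_u$ lie in $[0,D]$, where $D=(2^H/q)^d$ does not depend on $M$. Let $\mu_t=\E\phi_u$ for $|u|=t$. The variables $\phi_{uj}$ with $j\in[M]$ are independent of each other, of $X_u$ and of the role of $u$. Their average has standard deviation at most $D/\sqrt M$. Hence $\mu_d=1$ and
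\[
\mu_t=\E\max\Bigl\{1,\frac1M\sum_j\phi_{uj}\Bigr\}\le\max\{1,\mu_{t+1}\}+\frac D{\sqrt M}.
\]
The buyers who receive their bundles have total weight at most $\frac1M\sum_{|u|=1}\phi_u$. Taking expectations, we get
\begin{equation}\label{eq:antichain}
(1+y)b+c\le\mu_1\le1+\frac{dD}{\sqrt M}.
\end{equation}

\paragraph{The budget.}
Total utility equals surplus minus revenue, so
\[
U_a+U_b+U_c\le a+b+c+\gamma\overline W .
\]
Since $(1+1/y)(1-q)=1$, inequalities \eqref{eq:keep} and \eqref{eq:pose} show that the left side is at least $(1+1/y)a+c-\varepsilon d$. It follows that $a\le y(b+\gamma\overline W+\varepsilon d)$. Combining this with $\alpha$-efficiency and \eqref{eq:antichain},
\[
\alpha\overline W\le a+b+c\le1+\frac{dD}{\sqrt M}+\gamma y\overline W+y\varepsilon d .
\]
Dividing by $\overline W$ and using \eqref{eq:opt},
\[
\alpha\le\frac{1+y}{1+yd}+\gamma y+\frac{2yd}{H}+\frac{dD}{\sqrt M}.
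\]
For large $H$ and then large $M$, this contradicts \eqref{eq:gap}.

\subsection{The proof of Theorem \ref{thm:band}}

\paragraph{Incentives.}
Fix the drawn index $j$ and the declarations of all buyers except $i$. By Lemma \ref{lem:layers}, buyer $i$ cannot affect whether she belongs to $B_j$. If she does not, her utility is zero under every declaration. Suppose that she does. The reserve $r_j$ depends only on the earlier bands and the valuations of their members. By Lemma \ref{lem:layers}, it does not depend on her declaration. Neither does
\[
\tau_i=\max\{W(B_j^{-i}),r_j\}.
\]

Let $B_j$ be the band when she is truthful, and let $B_j'$ be the band under another declaration. We claim that $B_j'\subseteq B_j$. A member of $B_j'$ has distance at most $jh$ in the truthful graph, because withdrawing invitations does not decrease distances. That distance also exceeds $(j-1)h$, because the first $(j-1)h$ layers are the same in both graphs. This proves the claim. In particular, $B_j^{-i}\subseteq B_j$.

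Suppose that $i$ is truthful. If the band is open, her utility is $W(B_j)-\tau_i$, which is nonnegative. If it is not open, her utility is zero, and $W(B_j)<r_j\le\tau_i$. In both cases she obtains $\max\{0,W(B_j)-\tau_i\}$. Under another declaration she obtains either zero or
\[
v_i(S_i)+\sum_{l\in B_j'\setminus\{i\}}v_l(S_l)-\tau_i\le W(B_j)-\tau_i ,
\]
where $v_i$ is her true valuation. Hence the mechanism is strategy-proof and individually rational for every draw.

\paragraph{Surplus.}
We claim that $Y_j\ge W(B_{\le j})$ for all $j$. This holds for $j=0$. Note that $W(B_{\le j})\le W(B_{\le j-1})+W(B_j)$. If band $j$ is open, the claim for $j$ follows from the claim for $j-1$. If it is not open, then
\[
Y_j=Y_{j-1}=W(B_{\le j-1})+r_j>W(B_{\le j-1})+W(B_j),
\]
and the claim follows again.

Band $1$ is open because $r_1=0$. If $j$ is the last open band, then
\[
Y_m=W(B_{\le j-1})+r_j+W(B_j)\le W(B_{\le j-1})+2W(B_j)\le3W(\theta).
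\]
When the depth is at most $d\le mh$, the bands cover all informed buyers. Thus
\begin{equation}\label{eq:Y}
W(\theta)\le Y_m\le3W(\theta).
\end{equation}
The expected surplus is $Y_m/m$, so the mechanism is $1/m$-efficient.

\paragraph{Deficit.}
Suppose that an open band $j$ is drawn. The utility of $i\in B_j$ is at most
\[
W(B_j)-W(B_j^{-i})\le\sum_{l\in B_j\setminus B_j^{-i}}v_l(S_l).
\]
For each $l\in B_j$, fix a shortest path from $s$ to $l$. If $i$ is not on this path, then $l$ keeps her distance when $i$ invites nobody, so $l\in B_j^{-i}$. The path contains at most $h$ members of $B_j$, including $l$. Hence the total utility is at most $hW(B_j)$, and the revenue is at least $-(h-1)W(B_j)$. By \eqref{eq:Y}, the expected revenue is at least $-3(h-1)W(\theta)/m$. Finally, $h-1=\lfloor(d-1)/m\rfloor\le(d-1)/m$.

\subsection{The proof of Theorem \ref{thm:poly}}

Put $Q=8A^3$ and $P=\lfloor n/Q\rfloor$. The assumptions give $k\ge Q^2$ and $P\ge(1+\gamma)Q$. We use buyers indexed by $[Q]\times[P]$ and items indexed by $[Q]\times[Q]$. Any other buyers are uninformed, and any other items are worthless.

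\paragraph{A random skeleton.}
Give each word over $[A]$ of length $1,\dots,A$ an independent state. It is \emph{short} with probability $1-1/A$, \emph{high} with probability $1/(2A)$, and \emph{idle} with probability $1/(2A)$. High and idle words are called \emph{long}. The skeleton $T$ consists of the words all of whose proper nonempty prefixes are long, together with their states.

A word in $T$ has at most one child in $T$ in expectation. Its subtree therefore has expected size at most $A$. Now condition on the states of a word and of all of its prefixes, and call these words the chain. At most $A$ words have children and are either empty or on the chain. Each of them has $A$ children. Every word of $T$ is such a child on the chain, or lies in the subtree of such a child off the chain. Consequently,
\begin{equation}\label{eq:size}
\E\bigl[\,|T|\bigm|\text{the states on the chain}\bigr]\le A^3=Q/8 .
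\end{equation}

\paragraph{The profile of a skeleton.}
Suppose that $|T|\le Q$. Draw a uniformly random injection $\lambda:T\to[Q]$ and independent uniform positions $J_u\in[P]$. Each $u\in T$ is represented by a directed path of buyers, called its \emph{arm}. If $u$ is long, the arm is $(\lambda(u),1)\to\dots\to(\lambda(u),P)$, and its last buyer points to the first buyers of the arms of the children of $u$. If $u$ is short, the arm stops at $(\lambda(u),J_u)$. The seller points to the first buyers of the arms of the words of length one.

Call $(\lambda(u),J_u)$ the \emph{bidder} of $u$, and let
\[
K_u=\bigl(\{\lambda(u)\}\times[Q]\bigr)\cup\{(\lambda(w),\lambda(u)):w\text{ is a proper nonempty prefix of }u\}.
\]
The bidder has value $1$ for $K_u$ if $u$ is short, and value $2$ if $u$ is high. All other buyers, including the bidders of idle words, have the zero valuation. Two bundles $K_u$ and $K_w$ intersect exactly when one word is a prefix of the other. Hence $W(\theta)$ is at least the number of short words in $T$, and it is at most $2Q$.

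If $u\in T$ is short or high, let $x(T,u)$ be the probability that its bidder receives all of $K_u$. If $u$ is idle, let $\rho(T,u)$ be the expected utility of its bidder. Both are averages over $\lambda$, the positions and the lottery of the mechanism.

If $u$ is idle, the profile does not depend on $J_u$. Thus $P\rho(T,u)$ is the expected total utility of the buyers on its arm. All utilities are nonnegative, and their sum is at most $(1+\gamma)W(\theta)$. Therefore
\begin{equation}\label{eq:money}
\sum_{u\in T\text{ idle}}\rho(T,u)\le\frac{2(1+\gamma)Q}{P}\le2 .
\end{equation}

\paragraph{Two deviations.}
Let $|T|\le Q$ and let $u\in T$ be long. Write $T^{u,\mathrm{high}}$, $T^{u,\mathrm{idle}}$ and $T^{u,\mathrm{short}}$ for the skeletons obtained by resetting the state of $u$. In the last one, the descendants of $u$ disappear. We claim that
\begin{equation}\label{eq:dev}
x(T^{u,\mathrm{short}},u)\le2x(T^{u,\mathrm{high}},u)+\rho(T^{u,\mathrm{idle}},u).
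\end{equation}
Fix the labels and positions, and use them in all three profiles. Let $(x_1,p_1)$ and $(x_2,p_2)$ be the bidder's winning probability and expected payment in the short profile and in the high profile. Let $U_0$ be her utility in the idle profile.

In the high profile she can declare value $1$ and invite nobody. The informed part of the resulting profile is the short profile. Hence $2x_2-p_2\ge2x_1-p_1\ge x_1$, where the last step is individual rationality in the short profile. In the idle profile she can declare value $2$ for $K_u$, so $U_0\ge-p_2$. Together these give $x_1\le2x_2+U_0$. The restriction of a uniform injection is uniform, so averaging proves \eqref{eq:dev}.

\paragraph{Summing along a spine.}
For a word $u$, define
\[
\xi(u)=\E\bigl[\one[\,|T|\le Q/2\,]\,x(T,u)\bigm|u\in T\text{ and }u\text{ is short}\bigr].
\]
Fix a word of length $A$, and let $u_1,\dots,u_A$ be its nonempty prefixes. Let $\E^*$ denote expectation conditional on all of them being long. Let $G$ be the event $|T|\le Q$, and on this event put $f_t=x(T^{u_t,\mathrm{short}},u_t)$.

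Given all other states, $u_t$ is high or idle with probability $1/2$ each. Neither $G$ nor $f_t$ depends on which of the two occurs. Hence \eqref{eq:dev} gives
\[
\E^*[\one_Gf_t]\le4\,\E^*\bigl[\one_G\one[u_t\text{ is high}]\,x(T,u_t)\bigr]+2\,\E^*\bigl[\one_G\one[u_t\text{ is idle}]\,\rho(T,u_t)\bigr].
\]
The bundles $K_{u_1},\dots,K_{u_A}$ intersect pairwise, so the winning probabilities of the high words among $u_1,\dots,u_A$ sum to at most one. With \eqref{eq:money}, we obtain
\begin{equation}\label{eq:eight}
\sum_{t=1}^A\E^*[\one_Gf_t]\le8 .
\end{equation}

Under this conditioning, $T^{u_t,\mathrm{short}}$ has the law of the original skeleton given that $u_t$ belongs to it and is short. It is independent of the number $Z_t$ of proper descendants of $u_t$ in $T$, and $|T|=|T^{u_t,\mathrm{short}}|+Z_t$. By \eqref{eq:size} and Markov's inequality, $Z_t\le Q/2$ with probability at least $3/4$. Thus $\E^*[\one_Gf_t]\ge\frac34\xi(u_t)$, and \eqref{eq:eight} yields $\sum_t\xi(u_t)\le32/3$. Averaging over all words of length $A$,
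\begin{equation}\label{eq:xi}
\sum_{t=1}^AA^{-t}\sum_{|u|=t}\xi(u)\le11 .
\end{equation}

\paragraph{Surplus.}
We return to the unconditioned skeleton and let $G'$ be the event $|T|\le Q/2$. A word of length $t$ is in $T$ and short with probability $(A-1)A^{-t}$. By \eqref{eq:xi}, the expectation of $\one_{G'}$ times the value allocated to short words is at most $11(A-1)$. The expected number of high words in $T$ is $A/2$, so they contribute at most $A$. The expectation of $\one_{G'}$ times the surplus of the mechanism is therefore at most $12A$.

Given that a particular word is in $T$ and short, $G'$ has probability at least $3/4$, again by \eqref{eq:size}. The expected number of short words in $T$ is $A(A-1)$. Hence $\E[\one_{G'}W(\theta)]\ge\frac34A(A-1)$. We conclude that
\[
\alpha\le\frac{12A}{\frac34A(A-1)}=\frac{16}{A-1}.
\]
For the last assertion, take $\gamma=0$ and $A=\lfloor(\min\{n,k\}/128)^{1/6}\rfloor$. The assertion is trivial when this number is less than $2$.

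\subsection{The proof of Theorem \ref{thm:buyout}}

In both versions,
\begin{equation}\label{eq:proxy}
v_i(S)/C\le\hat v_i(S)\le V_i .
\end{equation}
The upper bound follows from monotonicity. The lower bound is an equality in the general version. In the subadditive version, put each item of $S$ independently into one of $C$ parts, uniformly at random. Each part has expected value $\hat v_i(S)$, and the values of the parts sum to at least $v_i(S)$.

Let $V^{(2)}$ be the second largest $V_i$ among the informed buyers, or zero if fewer than two buyers are informed. Then $c_i\le\kappa V^{(2)}$ for every $i$. Since the empty bundle is available in Step 1, we also have $\pi_i(T_i)\le\hat v_i(T_i)\le V_i$.

\paragraph{Feasibility.}
We first show that every item $e$ lies in at most $\Lambda$ of the bundles $T_i$ of the buyers who stay. This is clear if $n\le\Lambda$, so assume that $\Lambda<n$. Then $C\le4n\sqrt k$.

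Set aside two informed buyers with the largest values $V_i$. (If there are at most two informed buyers, there is nothing to prove.) Every other informed buyer has $c_i=\kappa V^{(2)}$. If she stays, then
\[
\kappa V^{(2)}<g_i\le(\tfrac12+\eta)V_i\le V_i\le V^{(2)},
\]
and in particular $V^{(2)}>0$. Let $i_1,\dots,i_\ell$ be those of these buyers who stay and whose bundles contain $e$, in the APG order, and suppose that $\ell\ge2$. After the turn of $i_1$, the price of $e$ is at least $\delta\kappa V^{(2)}$. Prices never fall, and each of $i_2,\dots,i_{\ell-1}$ doubles the price of $e$. Hence
\[
2^{\ell-2}\delta\kappa V^{(2)}\le\pi_{i_\ell}(T_{i_\ell})\le V^{(2)} .
\]
Since $1/(\delta\kappa)=32kn^3C^2\le2^9k^2n^5$, the number of staying buyers whose bundles contain $e$ is at most
\[
4+\log_2\frac1{\delta\kappa}\le13+\log_2(k^2n^5)\le\Lambda .
\]

In the subadditive version, give each item $\Lambda$ slots, and place the staying buyers whose bundles contain it in different slots. Choose one slot uniformly, independently for each item, and give the item to its occupant, if any. Every staying buyer receives exactly the lottery of her ticket.

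In the general version, put $\nu=\lceil\sqrt k\,\rceil$. At most $\Lambda k/\nu\le\Lambda\nu$ staying buyers have bundles with more than $\nu$ items. Give each of them a color of her own. The bundle of each other staying buyer meets at most $\nu(\Lambda-1)$ bundles of staying buyers besides her own. These buyers can therefore be colored greedily with $\Lambda\nu$ further colors, so that bundles of the same color are disjoint. Choose one of the $C=2\Lambda\nu$ colors uniformly and allocate its bundles. Again every staying buyer receives exactly the lottery of her ticket.

These arguments apply at every declared profile.

\paragraph{Incentives.}
Fix an informed buyer $i$ and the declarations of the others. By Lemma \ref{lem:layers}, her prices $\pi_i$ do not depend on her declaration. Each pair in Step 3 is drawn with probability $\eta$. Her truthful utility is therefore
\begin{equation}\label{eq:util}
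\max\{g_i,c_i\}+\eta\sum_{j\ne i\text{ informed}}\max\{V_i-V_j,0\}\ge0 .
\end{equation}
Consider any other declaration. If she stays with a bundle $T'$, then her ticket and her free draw together give her the true utility $\frac12(\hat v_i(T')-\pi_i(T'))+\eta V_i\le g_i$. If she is bought out, she receives at most $c_i$, because the set of informed buyers can only shrink. Each paid draw $(i,j)$ gives her at most $\max\{V_i-V_j,0\}$, and no new buyer $j$ becomes informed. Hence her utility is at most \eqref{eq:util}. The mechanism is strategy-proof and individually rational.

\paragraph{Budget.}
The buyouts are the only payments made by the seller. They total at most $n\kappa V^{(2)}\le\eta V^{(2)}$. If $V^{(2)}>0$, then with probability $\eta$ the drawn pair consists of the buyers with the largest and the second largest $V_i$, and the seller collects $V^{(2)}$. Thus the expected revenue is nonnegative.

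\paragraph{Surplus.}
Write $W=W(\theta)$, and let $\pi_*$ denote the prices at the end of Step 1. The doubling by buyer $i$ adds $\pi_i(T_i)$ to the sum of the prices. The other increases of a given price cover disjoint subintervals of $[0,\delta\max_iV_i]$, and $\max_iV_i\le W$. Therefore
\[
\pi_*(K)\le\sum_i\pi_i(T_i)+k\delta W .
\]
Let $(O_i)$ be an optimal allocation. By the choice of $T_i$, by \eqref{eq:proxy} and because prices never fall,
\[
\hat v_i(T_i)-\pi_i(T_i)\ge v_i(O_i)/C-\pi_*(O_i).
\]
The bundles $O_i$ are disjoint. Summing over the informed buyers gives
\[
\sum_i\hat v_i(T_i)\ge\frac WC-k\delta W=\frac{3W}{4C}.
\]
A buyer who is bought out satisfies $\eta V_i\le g_i\le c_i\le\kappa W$. Such buyers contribute at most $n\kappa W/\eta=W/(4C)$ to the last sum. The tickets of the staying buyers are thus worth at least $W/(2C)$. They are honored with probability $1/2$, so the expected surplus is at least $W/(4C)$.

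\end{document}
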